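# Efficient learners for ancilla-free QAC⁰ need polylogarithmic circuit overhead, assuming sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasconcelos and Huang showed that an $n$-qubit, ancilla-free $\mathsf{QAC}^0$ circuit of depth $d$ can be learned in quasi-polynomial time. Their learner returns a circuit of depth $(\log n)^{O(d)}$, and they asked whether constant depth is achievable.

We show that a polylogarithmic loss is necessary, assuming that either sparse LPN or some local pseudorandom generator is secure against quantum quasi-polynomial time. For every large constant $d$, a quasi-polynomial-time learner must sometimes output a circuit whose depth times number of qubits is $n(\log n)^{\Omega(d)}$. This holds even if it only needs inverse-polynomial fidelity. The question therefore has a conditional negative answer when the output circuit is limited to $n\log^A n$ ancillas, for any fixed $A$. The case of arbitrary polynomially many ancillas remains open. We also prove an unconditional obstruction to assembling local circuits. There are unitaries whose Heisenberg evolution on every set of $n/\mathrm{polylog}(n)$ qubits is exactly that of an ancilla-free depth-$d$ circuit, but which need depth $(\log n)^{\Omega(d)}$ to approximate on $O(n)$ qubits.

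## 1 Introduction

A learned description of a shallow quantum circuit is most useful when it can be run about as cheaply as the original. A learner is called *proper* if its output lies in the same circuit class as its target.

For $\mathsf{QNC}^0$, where gates have bounded width, Huang et al. [HLB+24] keep the depth constant. They learn how the unknown circuit $C$ evolves each single-qubit Pauli observable, and then *sew* these pieces into a circuit for $C\otimes C^\dagger$. Each piece overlaps a bounded number of others, so the pieces fit into a bounded number of rounds.

The class $\mathsf{QAC}^0$ [Moo99] also allows $CZ$ gates of any width. Building on [NPVY24], Vasconcelos and Huang [VH25] showed that the evolved observables of an ancilla-free depth-$d$ circuit are close to operators on $O(\log^d n)$ qubits. Sewing then gives a quasi-polynomial-time learner, but the depth of its output is polylogarithmic. Their Open Problem 1 asks for a quasi-polynomial-time learner with output in $\mathsf{QAC}^0$. They expected one to exist. They also noted that $\mathsf{QAC}^0$ with sublinearly many ancillas lacks fan-out, so the presumed hardness of properly learning $\mathsf{AC}^0$ does not carry over.

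We show that, under a standard type of cryptographic assumption, their overhead is optimal up to the constant in the exponent. The hard targets use no ancillas.

| Work | Target | Output circuit | Running time | Assumption |
|---|---|---|---|---|
| [HLB+24] | $\mathsf{QNC}^0$ | depth $O(1)$, $2n$ qubits | polynomial | none |
| [VH25] | depth-$d$ $\mathsf{QAC}^0$, no ancillas | depth $(\log n)^{O(d)}$, $2n$ qubits | quasi-polynomial | none |
| [FPVY25] | $\mathsf{QAC}^0$, $n^\delta$ ancillas | any efficient circuit | not polynomial | subexponential LWE |
| This work | depth-$d$ $\mathsf{QAC}^0$, no ancillas | depth $(\log n)^{cd}$, $O(n)$ qubits | not quasi-polynomial | Assumption 1 |

*Table 1. Here $c>0$ is a small absolute constant and $d$ is a large enough constant.*

## 2 Overview of Results and Contributions

A *hypothesis* is a circuit of single-qubit gates and many-qubit $CZ$ gates. It may use any number of ancillas, which start in $|0\rangle$ and are discarded. Its *volume* is the sum of the widths of its gates. Depth counts layers of multi-qubit gates, so a depth-$D$ circuit on $q$ qubits can be written with volume at most $(2D+1)q$.

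As in [VH25], $\mathcal D_{\rm avg}$ is one minus the output fidelity, averaged over Haar-random inputs. Logarithms are in base two. Throughout, $r\ge4$ is a fixed integer and

$$d=600r,\qquad S=n\log^{r-3}n,\qquad \gamma=n^{-\sqrt{\log n}}.$$

Note that $\gamma$ is eventually smaller than every inverse polynomial.

**Assumption 1 (Noisy local generator).** There are constants $k\ge1$ and $\delta>0$, an efficiently computable rate $0\le\eta(N)\le N^{-\delta}$, and a polynomial-time sampler of maps $G:\{0,1\}^N\to\{0,1\}^{N\lceil\log N\rceil}$ with the following properties.

- Each output bit of $G$ is specified by $k$ input positions and a truth table.
- Let $s$ be uniform and let $\xi$ have independent Bernoulli$(\eta)$ bits. No quantum quasi-polynomial-time algorithm distinguishes $(G,G(s)\oplus\xi)$ from $(G,\text{uniform})$ with advantage $1/\mathrm{polylog}(N)$ for all large $N$.

Either of two familiar assumptions, taken against such algorithms, suffices. With $\eta=0$, this is a local pseudorandom generator, such as Goldreich's [Gol00, AL16]. With $G$ a random sparse linear map, it is sparse learning parity with noise (LPN) at inverse-polynomial noise [Ale03, DIJL23]. Both are commonly conjectured to have polynomial stretch and subexponential security. We need only logarithmic stretch.

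**Theorem 1 (Polylogarithmic overhead is necessary).** *Under Assumption 1, no quantum quasi-polynomial-time algorithm does the following for all large $n$. Given oracle access to any ancilla-free $n$-qubit circuit $C$ of depth at most $d$, it outputs with probability at least $2/3$ a hypothesis $\Lambda$ of volume at most $S$ such that*

$$\mathcal D_{\rm avg}(\Lambda,C\otimes C^\dagger)\le1-\gamma .$$

*The same holds with $C$ in place of $C\otimes C^\dagger$. Both statements hold even if the algorithm has inverse and controlled queries, and is given the description of an exact circuit for $C$ of depth at most $\log^{r+1}n$.*

The hard targets are diagonal, and their circuits use only $H$, $X$, and $CZ$ gates of width at most $\log n$.

For comparison, the output of [VH25, Proposition 1] consists of $n$ constant-depth pieces on $O(\log^d n)$ qubits each, so its volume is $O(n\log^d n)$. Under Assumption 1, the best volume achievable in quasi-polynomial time is therefore $n(\log n)^{\Theta(d)}$. Taking $r=2A+4$ gives the consequence for proper learning.

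**Corollary 1.** *Under Assumption 1, for every integer $A\ge0$ there is a depth $d=O(A+1)$ such that no quasi-polynomial-time algorithm learns ancilla-free depth-$d$ circuits to error $1/2$ by hypotheses with depth $O(\log^A n)$ and $O(n\log^A n)$ ancillas.*

The proof also shows that small depth is hard to recognize.

**Corollary 2.** *Under Assumption 1, no bounded-error quantum quasi-polynomial-time algorithm, given an $n$-qubit circuit $U$ of depth at most $\log^{r+1}n$, distinguishes these two cases:*

1. *$U$ equals an ancilla-free circuit of depth at most $d$.*
2. *$\mathcal D_{\rm avg}(\Lambda,U)>1-\gamma$ for every hypothesis $\Lambda$ of volume at most $S$.*

Sewing starts from the fact that each qubit's observables are produced by some shallow circuit. One might hope for a better way to combine such circuits, perhaps using larger sets of qubits. The next theorem limits this approach without any assumption.

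**Theorem 2 (Locally shallow, globally deep).** *For every large $n$ there is a diagonal $n$-qubit unitary $U$ with the following properties.*

1. *For every set $J$ of at most $n/\log^{r+2}n$ qubits, there is an ancilla-free circuit $C_J$ of depth at most $d$ such that $C_J^\dagger OC_J=U^\dagger OU$ for all operators $O$ supported on $J$.*
2. *Every hypothesis of volume at most $S$ for $U$, or for $U\otimes U^\dagger$, has $\mathcal D_{\rm avg}>1-\gamma$.*

Our results have two limitations. They bound volume, so they do not exclude constant-depth hypotheses with, say, $n^2$ ancillas. They also require the target depth to be a large constant.

## 3 Prior Work

**Learning $\mathsf{QAC}^0$.** The exponential lower bound in [VH25] is for diamond distance and does not apply to $\mathcal D_{\rm avg}$. Foxman, Parham, Vasconcelos and Yuen [FPVY25] prove a superpolynomial average-case lower bound from subexponential LWE. Their targets use $n^\delta$ ancillas, and their bound does not exclude quasi-polynomial time. The recent proof that parity is not in $\mathsf{QAC}^0$ [Ope26] has led to low-degree learning algorithms for targets with polynomially many ancillas [GMV26]. Our question is different, since it concerns the cost of the output circuit.

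**Proper learning.** Random circuits of small depth and known layout can be learned properly by removing one gate at a time [FGZ24, KW26]. Hardness of recovering a circuit from classical shadows of its output state has been proposed as a cryptographic assumption [NLO+26]. We know of no earlier published lower bound on the output depth of learners for ancilla-free $\mathsf{QAC}^0$.

**Ideas used here.** Deriving hardness of circuit minimization from pseudorandomness goes back to [RR97, KC00]. We iterate a generator in the tree of Goldreich, Goldwasser and Micali [GGM86]. Local generators were used for pseudorandom functions and hardness of learning in [AR16, DV21]. Obtaining bounded independence from sparse linear forms is standard; see [MST03].

Lemma 1 is a form of the borrowed-qubit technique of [BBC+95] and of conditionally clean ancillas [NZS24, KG24]. We also use the Hadamard duality between reading and writing that underlies [Moo99]. The main new ingredient is the ancilla-free routing construction in Proposition 1.

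## 4 Proof Overview

We encode a table $y$ of $n(\log n)^{r-1-o(1)}$ bits in a diagonal unitary $U_y$. A random table makes $U_y$ expensive to approximate, while a suitable pseudorandom table gives it depth $O(r)$. A learner with small output would tell the two apart.

Let $N$ be large, and let $n$ be any integer with $\frac12N\log N\le n\le2N\log N$. Let $w$ be the largest power of two not exceeding $\log N/(\log\log N)^2$. Then $w\log w=o(\log N)$.

A *table* has one bit $y(h,\alpha)$ for each *position* $h\in[N]$ and *address* $\alpha\in[w]^r$. Its length is

$$M=Nw^r=n(\log n)^{r-1-o(1)}.$$

**Tables with short keys.** A *lookup* $\rho$ is a sequence of maps $\rho_1,\dots,\rho_r:[N]\times[w]\to[N]$. Given $(h,\alpha)$, set $h_0=h$ and $h_t=\rho_t(h_{t-1},\alpha_t)$, and write $\rho(h,\alpha)=h_r$.

A *scheme* consists of lookups $\rho^1,\dots,\rho^K$ and a function $Q:\{0,1\}^K\to\{0,1\}$. A *key* $\sigma$ assigns a function $\sigma_{\tau,p}:[w]^r\to\{0,1\}$ to each $\tau\in[K]$ and $p\in[N]$. Each such function is a constant or a conjunction of literals in the bits of the address. The key defines the table

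$$y^\sigma(h,\alpha)=Q\big(\sigma_{1,\rho^1(h,\alpha)}(\alpha),\dots,\sigma_{K,\rho^K(h,\alpha)}(\alpha)\big).$$

**Embedding tables without ancillas.** Given subcubes $A_{h,\alpha}\subseteq\{0,1\}^n$, define

$$U_y|x\rangle=(-1)^{\sum_{h,\alpha}y(h,\alpha)\,[x\in A_{h,\alpha}]}\,|x\rangle. \tag{1}$$

This is a product of commuting $CZ$ gates, each conjugated by $X$ gates.

**Proposition 1 (Embedding).** *Fix $K$ and let $N$ be large. From a scheme with $K$ lookups, one can compute in polynomial time subcubes $A_{h,\alpha}$ with the following properties.*

*(a) Each subcube fixes at most $\frac12\log N$ coordinates. Each coordinate is fixed by at most $2w^r$ subcubes.*

*(b) For each $h$, some coordinate $q_h$ is fixed to $0$ by every $A_{h,\alpha}$ and is free in all other subcubes. For fixed $h$, the subcubes $A_{h,\alpha}$ are pairwise disjoint, even after $q_h$ is freed.*

*(c) For every key $\sigma$, the unitary $U_{y^\sigma}$ has an exact ancilla-free circuit of depth at most $600r$. It uses only $H$, $X$, and $CZ$ gates of width at most $\log n$.*

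Each lookup becomes a network of $r$ layers of $w$-way switches. A switch treats $O(w\log w)$ ordinary input qubits as workspace, and acts only when they happen to be zero. The subcube $A_{h,\alpha}$ is the event that all switches needed for entry $(h,\alpha)$ are correctly configured. This event is rare, but its probability is at least $N^{-1/2}$.

The circuit must equal (1) on every input, including those where only some of the switches work. Otherwise queries could reveal individual key bits. We arrange this by sending a validity flag along each route.

**Random tables are incompressible.** Write $\mathcal F$ for entanglement fidelity, which differs from $1-\mathcal D_{\rm avg}$ by at most $2^{-n}$.

**Proposition 2 (Incompressibility).** *Suppose the subcubes satisfy (a) and (b), and $N$ is large. With probability at least $1-2^{-M/2}$ over a uniform table $y$, every hypothesis of volume at most $S$ for $U_y$, or for $U_y\otimes U_y^\dagger$, has $\mathcal F<\gamma/4$.*

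The reason is that tables differing in $N^{3/4}$ entries give almost orthogonal unitaries. A single hypothesis can thus approximate very few of them.

**Pseudorandom tables have short keys.** Iterating a local generator for $r$ rounds produces a table in which each entry depends on a constant number of lookups.

**Proposition 3 (Pseudorandom tables).** *Under Assumption 1, there are a constant $K$ and a polynomial-time sampler of a scheme with $K$ lookups and a table $y$, such that the following hold.*

1. *With probability $1-o(1)$, $y=y^\sigma$ for some key $\sigma$.*
2. *No quantum quasi-polynomial-time algorithm, given the scheme, distinguishes $y$ from a uniform table with advantage at least $1/4$ for all large $N$.*

These three propositions give Theorem 1. For Theorem 2 we replace pseudorandomness by bounded independence. Every table then agrees with some $y^\sigma$ on any prescribed small set of entries.

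## 5 Discussion and Future Work

**Ancillas in the hypothesis.** Our argument compares the description length of a hypothesis with a table of $n\,\mathrm{polylog}(n)$ bits. It gives no information about much larger hypotheses.

**Open Problem.** Can ancilla-free $\mathsf{QAC}^0$ be learned in quasi-polynomial time by constant-depth hypotheses with polynomially many ancillas?

**The exponent.** Under Assumption 1, the optimal power of $\log n$ in the volume lies between $\lfloor d/600\rfloor-3$ and $d$. We have not optimized the constant. It would be interesting to find the true exponent, and the least depth at which proper learning becomes hard.

**Other assumptions.** Propositions 1 and 2 are unconditional. Any other source of pseudorandom tables with short keys would therefore give Theorem 1. We do not know whether a worst-case assumption suffices.

## Appendix A. Preliminaries

Asymptotic notation may hide dependence on the constants $r,K,k,\delta$. We identify $[w]$ with $\{0,1\}^{\log w}$. For a statement $E$, the symbol $[E]$ denotes its indicator.

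**Circuits.** Adding an AND or an OR of literals to a target bit, modulo two, takes one $CZ$ gate together with $H$ and $X$ gates. It therefore has depth one. A learner outputs a classical list of gates, with single-qubit gates specified by, for example, rational Euler angles.

**Fidelity.** Let $|V\rangle$ be the normalized Choi vector of a $q$-qubit unitary $V$, and let $\chi_\Lambda$ be the normalized Choi state of a channel $\Lambda$. The entanglement fidelity is $\mathcal F(\Lambda,V)=\langle V|\chi_\Lambda|V\rangle$. The identity $1-\mathcal D_{\rm avg}=(2^q\mathcal F+1)/(2^q+1)$ [Nie02] gives

$$\mathcal F\le1-\mathcal D_{\rm avg}\le\mathcal F+2^{-q}. \tag{2}$$

## Appendix B. Embedding Tables in Ancilla-Free Circuits

This appendix proves Proposition 1. Every register below is part of the $n$-qubit input, and none is initialized.

### B.1 Guarded Phases

Consider formulas of unbounded fan-in AND and OR gates, with negations allowed on wires. Call such a formula *simple* if its depth is at most $8$ and each variable occurs at most $8$ times.

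**Lemma 1.** *Let $f(x)$ be a simple formula with $m$ nodes, counting leaves. Let $z$ be an $m$-qubit register and let $b$ be one more qubit. The unitary*

$$|x,z,b\rangle\longmapsto(-1)^{[z=0]f(x)}|x,z,b\rangle$$

*has an ancilla-free circuit of depth at most $68$.*

*Proof.* Assign one bit of $z$ to each node. Add the variables to their leaves in at most $8$ layers. Then add the value of each gate to its node, in order of height, using at most $8$ more layers. Call this reversible circuit $R$. The root bit of $R(x,z)$ is a function $\tilde f(x,z)$ with $\tilde f(x,0)=f(x)$.

The circuit $Z=R^{-1}\,CZ_{b,\rm root}\,R$ has depth at most $33$ and applies the phase $(-1)^{b\tilde f(x,z)}$. Let $B$ add $[z=0]$ to $b$. Then $BZBZ$ has depth at most $68$ and is diagonal. Its phase has exponent

$$b\tilde f\oplus(b\oplus[z=0])\tilde f=[z=0]f(x).\qquad\square$$

### B.2 The Routing Networks

We may assume that $Q$ is a read-once DNF. To arrange this, make one copy of all the lookups for each $c\in\{0,1\}^K$, and copy keys accordingly. Then take the OR, over $c\in Q^{-1}(1)$, of the conjunction stating that copy $c$ returns $c$. The tables are unchanged. The number of lookups is still constant, and we continue to call it $K$.

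For each lookup $\tau$ we build a separate network, with edge sets $E_0,\dots,E_r$ and switch sets $V_1,\dots,V_r$. Every edge has a position in $[N]$. The set $E_0$ has one edge at each position $h$, called a *hub edge* of $h$. For $t=1,\dots,r$, do the following.

1. Partition $E_{t-1}$ into as few groups as possible, where each group has at most $w$ edges, all at the same position.
2. For each group, create a switch $v\in V_t$. The members of the group are its *upper edges*, numbered by distinct elements of $[w]$.
3. If the group has position $p$, give $v$ a *lower edge* $(v,j)\in E_t$ at position $\rho^\tau_t(p,j)$ for each $j\in[w]$.

We have $|V_1|=N$. For $t\ge2$,

$$|V_t|\le|E_{t-1}|/w+N=|V_{t-1}|+N.$$

Hence there are $O(N)$ switches in total.

A pair $(h,\alpha)$ determines a *route* $e_0,v_1,e_1,\dots,v_r,e_r$ in each network. Here $e_0$ is the hub edge of $h$, the switch $v_t$ has upper edge $e_{t-1}$, and $e_t=(v_t,\alpha_t)$. The position of $e_r$ is $\rho^\tau(h,\alpha)$.

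A switch in $V_t$ lies on at most $w^r$ routes. Indeed, there are at most $w^{t-1}$ ways to go up from it to a hub edge. Each way determines $h,\alpha_1,\dots,\alpha_{t-1}$, which leaves $w^{r-t+1}$ choices for the rest of the address.

Every edge $e$ carries two registers.

- Its *bus* is a pair of qubits: a flag $x_{e,0}$ and a value $x_{e,1}$.
- Its *label* $\lambda_e=(\alpha,\beta)$ consists of an address and an array $\beta=(\beta_{\tau,t})\in[w]^{K\times r}$. This takes $O(\log w)$ qubits.

### B.3 Implementing a Switch

Fix a switch $v\in V_t$ in network $\tau$. Let $a_j$ denote its upper edge numbered $j$, and let $c_j=(v,j)$. For $\ell\in\{0,1\}$, put

$$g_\ell=\Big(\bigvee_j[\alpha_t(\lambda_{c_j})=j]\wedge x_{c_j,\ell}\Big)\wedge\Big(\bigvee_j[\beta_{\tau,t}(\lambda_{a_j})=j]\wedge x_{a_j,\ell}\Big).$$

Define

$$f_v=[\text{all edges at }v\text{ have the same label}]\wedge(g_0\oplus g_1).$$

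Test equality by comparing consecutive labels bit by bit, and write each two-bit XOR or equality as a DNF. The resulting formula has depth at most $6$. Each label bit occurs at most four times in the equality test and at most four times in $g_0\oplus g_1$. Each bus bit occurs twice. Thus $f_v$ is simple and has $O(w\log w)$ nodes.

Apply Lemma 1 to $f_v$, with a private register $z_v$ and a private extra qubit. Conjugate the resulting circuit by Hadamards on the buses of all upper edges.

Say that $v$ is *open to* $a_i$ if $z_v=0$ and all edges at $v$ have a common label $(\alpha,\beta)$ with $\beta_{\tau,t}=i$. In that case, the phase consists of two $CZ$ gates between the buses of $c_{\alpha_t}$ and $a_i$. The Hadamards turn these into the map

$$x_{a_i}\leftarrow x_{a_i}\oplus x_{c_{\alpha_t}}.$$

If $v$ is open to no edge, the circuit acts as the identity.

The switches in layer $t$, across all networks, act on disjoint qubits. Let $W_t$ apply all of them, and set $L=W_1W_2\cdots W_r$, so that $W_r$ acts first. The depth of $L$ is at most $68r$. For fixed labels and fixed registers $z_v$, it is an invertible $\mathbb F_2$-linear map on the bus bits.

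### B.4 Delivering the Key

Define a depth-one circuit $I_\sigma$ as follows. For each edge $e\in E_r$ at position $p$ in network $\tau$, it adds $\big(1,\sigma_{\tau,p}(\alpha(\lambda_e))\big)$ to the bus of $e$. This takes one layer because $\sigma_{\tau,p}$ is a constant or a conjunction.

For fixed labels, $I_\sigma$ translates the bus bits by a vector $\iota$ supported on the last edge layer. By linearity,

$$T=LI_\sigma L^{-1}$$

translates the bus bits by $L\iota$, whatever their initial values. In particular, $T^2$ is the identity. The depth of $T$ is at most $136r+1$.

**Lemma 2.** *Suppose the hub edge $e_0$ of $h$ in network $\tau$ has label $(\alpha,\beta)$, and consider the route of $(h,\alpha)$. If every $v_t$ is open to $e_{t-1}$, then*

$$(L\iota)_{e_0}=\big(1,\sigma_{\tau,\rho^\tau(h,\alpha)}(\alpha)\big).$$

*Otherwise $(L\iota)_{e_0}=(0,0)$.*

*Proof.* Apply $W_r,\dots,W_1$ to $\iota$ in turn. The bus of an edge in $E_{t-1}$ starts at zero and is changed only by $W_t$. It receives the bus of the selected lower edge if its switch is open to it. Otherwise it stays zero.

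Now follow the route from $e_0$. While the switches are open, their equality tests force each successive label to be $(\alpha,\beta)$. The selected lower edges are therefore the edges of the route. If some $v_t$ is the first switch not open to $e_{t-1}$, the bus delivered to $e_0$ is zero. If there is no such switch, it is $\iota_{e_r}$. $\square$

### B.5 The Full Circuit

Let $u_h$ denote the buses of the $K$ hub edges of $h$. Let $f_h$ be the conjunction of three conditions:

- the $K$ hub edges have equal labels;
- all $K$ flags in $u_h$ are $1$;
- $Q$ accepts the $K$ values in $u_h$.

Introduce a further qubit $b_h$. Since $Q$ is a read-once DNF, the formula $b_h\wedge f_h$ is simple. Apply Lemma 1 to it for every $h$ in parallel, with private registers $z_h$ and private extra qubits. Call the resulting circuit $\Gamma$.

Let $B$ add $[u_h=0]$ to $b_h$ for every $h$. Define

$$C_\sigma=B\,(T\Gamma T)\,B\,(T\Gamma T).$$

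Its depth is at most

$$4(136r+1)+2\cdot68+2=544r+142\le600r.$$

Let $\theta_h$ be the restriction of $L\iota$ to the hub edges of $h$. It depends only on the labels and the registers $z_v$. Suppressing the dependence of $f_h$ on labels, $T\Gamma T$ is diagonal with exponent

$$\sum_h[z_h=0]\,b_h\,f_h(u_h\oplus\theta_h).$$

Conjugation by $B$ replaces $b_h$ with $b_h\oplus[u_h=0]$. Hence $C_\sigma$ is diagonal with exponent

$$\sum_h[z_h=0]\,[u_h=0]\,f_h(\theta_h). \tag{3}$$

*Proof of Proposition 1.* For a pair $(h,\alpha)$, let $\lambda(h,\alpha)=(\alpha,\beta)$, where $\beta_{\tau,t}$ is the number of $e_{t-1}$ at $v_t$ on its route in network $\tau$. Define $A_{h,\alpha}$ by the following conditions.

- $z_h=0$ and $u_h=0$.
- Every switch $v$ on the $K$ routes of $(h,\alpha)$ has $z_v=0$.
- Every edge at such a switch has label $\lambda(h,\alpha)$.

This is a subcube. It is computable from the scheme alone and does not depend on the key.

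By Lemma 2, the term for $h$ in (3) is $1$ exactly when the input lies in some $A_{h,\alpha}$ with $y^\sigma(h,\alpha)=1$. Different addresses prescribe different labels on the hub edges, so at most one $\alpha$ qualifies. Therefore $C_\sigma=U_{y^\sigma}$.

The construction uses $O(Nw\log w)=o(n)$ qubits, and we leave the remaining qubits idle. Every gate has width $O(w\log w)\le\log n$. This proves (c).

Each subcube fixes $O(w\log w)=o(\log N)$ coordinates. A switch lies on at most $w^r$ routes, an edge meets at most two switches, and $u_h,z_h$ are fixed only by the $w^r$ subcubes of $h$. This proves (a).

For (b), let $q_h$ be any qubit of $u_h$. Disjointness is enforced by the labels, so it survives freeing $q_h$. $\square$

## Appendix C. Incompressibility of Random Tables

**Lemma 3.** *Suppose (a) and (b) hold and $N$ is large. If $y$ and $y'$ differ in at least $N^{3/4}$ entries, then $|\langle U_y|U_{y'}\rangle|\le\exp(-N^{1/5})$.*

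*Proof.* Put $g=y\oplus y'$, and let $A'_{h,\alpha}$ be $A_{h,\alpha}$ with $q_h$ freed. By (b), the quantity

$$a_h(x)=\sum_\alpha g(h,\alpha)[x\in A'_{h,\alpha}]$$

lies in $\{0,1\}$ and depends on none of the coordinates $q_1,\dots,q_N$. Averaging over those coordinates first gives

$$\langle U_y|U_{y'}\rangle=\mathbb E_x(-1)^{\sum_h(1-x_{q_h})a_h(x)}=\Pr_x[a_h(x)=0\text{ for all }h].$$

By (a), each subcube shares a fixed coordinate with at most $w^r\log N$ subcubes, including itself. So we can greedily choose at least $N^{3/4}/(w^r\log N)$ entries in the support of $g$ whose subcubes fix disjoint sets of coordinates.

For the chosen entries, the events $x\in A'_{h,\alpha}$ are independent, and each has probability at least $N^{-1/2}$. The probability that none occurs is at most

$$\exp\!\big(-N^{1/4}/(w^r\log N)\big)\le\exp(-N^{1/5}).\qquad\square$$

*Proof of Proposition 2.* Since $U_y^\dagger=U_y$, the two targets are $U_y^{\otimes j}$ for $j\in\{1,2\}$. Fix $j$ and write $\psi_y=|U_y^{\otimes j}\rangle$.

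*Counting hypotheses.* A hypothesis of volume at most $S$ touches at most $S$ ancillas. Up to renaming them, there are $2^{O(S\log n)}$ possible layouts.

Round each single-qubit gate to an operator-norm net of radius $\gamma/(16S)$ and size $(S/\gamma)^{O(1)}$. This moves the circuit's unitary by at most $\gamma/16$, and so changes $\mathcal F$ by at most $\gamma/8$. The number of rounded hypotheses is

$$2^{O(S\log^{3/2}n)}=2^{O(n\log^{r-3/2}n)}=2^{o(M)}.$$

*Tables near one hypothesis.* Fix a rounded hypothesis $\Lambda$ and let

$$Y=\{y:\langle\psi_y|\chi_\Lambda|\psi_y\rangle\ge\gamma/8\}.$$

Take a maximal subset $\{y_1,\dots,y_p\}\subseteq Y$ with pairwise Hamming distances at least $N^{3/4}$. By Lemma 3, the Gram matrix of the vectors $\psi_{y_i}$ has off-diagonal entries of magnitude at most $\gamma/16$ for large $N$. Therefore

$$\frac{p\gamma}8\le\operatorname{Tr}\Big(\chi_\Lambda\sum_i|\psi_{y_i}\rangle\langle\psi_{y_i}|\Big)\le\Big\|\sum_i|\psi_{y_i}\rangle\langle\psi_{y_i}|\Big\|\le1+\frac{p\gamma}{16}.$$

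Thus $p\le16/\gamma$. By maximality, Hamming balls of radius $N^{3/4}$ around the $y_i$ cover $Y$, so

$$|Y|\le(16/\gamma)(M+1)^{N^{3/4}}=2^{o(M)}.$$

If some hypothesis has fidelity at least $\gamma/4$ with $U_y^{\otimes j}$, then $y$ lies in the set $Y$ of its rounding. Summing over rounded hypotheses and both values of $j$ accounts for only $2^{o(M)}$ of the $2^M$ tables. $\square$

## Appendix D. Hardness of Learning with Small Overhead

### D.1 Pseudorandom Tables

*Proof of Proposition 3.* Sample $G$, and split its first $wN$ outputs into blocks $G_1,\dots,G_w$ of length $N$. Write

$$G_j(s)_h=P_{h,j}\big(s_{\pi_1(h,j)},\dots,s_{\pi_k(h,j)}\big).$$

For words $\nu$ over $[w]$ of length at most $r$, define strings $s^\nu\in\{0,1\}^N$ as follows. The string $s^\varnothing$ is uniform, and

$$s^{j\nu}=G_j(s^\nu)\oplus\xi^{j\nu}, \tag{4}$$

where all noise bits are independent Bernoulli$(\eta)$. The table is $y(h,\alpha)=s^\alpha_h$.

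*Pseudorandomness.* The words form a tree in which the children of $\nu$ are the words $j\nu$. It has at most $w^r$ internal nodes. Order them by length. In hybrid $i$, the children of the first $i$ internal nodes receive independent uniform strings, and all other children follow (4). The first hybrid gives $y$, and the last gives a uniform table.

In hybrids $i-1$ and $i$, the string at the $i$th node is uniform. It is not part of the table and is used at most to generate that node's children. We can therefore place the first $wN$ bits of a challenge from Assumption 1 at those children, and simulate everything else. With $i$ chosen at random, advantage $1/4$ against the table gives advantage at least $1/(4w^r)$ against the generator. This proves item 2.

*Unrolling an entry.* Fix $(h,\alpha)$. For $\mathbf i=(i_1,\dots,i_t)\in[k]^t$, let $h_{\mathbf i}$ be the position reached from $h$ by applying $\pi_{i_1}(\cdot,\alpha_1),\dots,\pi_{i_t}(\cdot,\alpha_t)$ in order. Put

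$$X_{\mathbf i}=s^{\alpha_{t+1}\cdots\alpha_r}_{h_{\mathbf i}}.$$

Then $X_\varnothing=y(h,\alpha)$. For $t=r$, the bit $X_{\mathbf i}$ is a bit of $s^\varnothing$. For $t<r$,

$$X_{\mathbf i}=P_{h_{\mathbf i},\alpha_{t+1}}(X_{\mathbf i1},\dots,X_{\mathbf ik})\oplus\xi^{\alpha_{t+1}\cdots\alpha_r}_{h_{\mathbf i}}. \tag{5}$$

Let $c=\lceil1/\delta\rceil$. Call the noise *good* if, for every position $p$ and every length, at most $c$ words $\nu$ of that length have $\xi^\nu_p=1$. The noise fails to be good with probability at most

$$rN(w^rN^{-\delta})^{c+1}=o(1).$$

*The scheme.* For good noise, the following lookups supply every ingredient of (5). Sequences of fewer than $r$ maps are padded with the map $(p,j)\mapsto p$.

- **Seed bits.** For $\mathbf i\in[k]^r$, use $\pi_{i_1},\dots,\pi_{i_r}$. The key at $p$ is the constant $s^\varnothing_p$.
- **Truth tables.** For $t<r$, $\mathbf i\in[k]^t$ and $a\in\{0,1\}^k$, use $\pi_{i_1},\dots,\pi_{i_t}$ followed by $(p,j)\mapsto1+P_{p,j}(a)$. The key at $p$ is the constant $[p=2]$. This lookup returns $P_{h_{\mathbf i},\alpha_{t+1}}(a)$.
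- **Noise bits.** For $t<r$ and $\mathbf i\in[k]^t$, use $c$ copies of $\pi_{i_1},\dots,\pi_{i_t}$. In copy $\ell$, the key at $p$ tests whether $\alpha_{t+1}\cdots\alpha_r$ is the $\ell$th word $\nu$ of that length with $\xi^\nu_p=1$. This test is a conjunction of literals. If there is no such word, the key is $0$. The OR of the $c$ results is the noise bit in (5).

Let $Q$ evaluate recursion (5) from these results. The number of lookups depends only on $k,r,\delta$. The scheme is computed from $G$ alone, so the hybrid argument applies when it is public. Whenever the noise is good, $y=y^\sigma$ for the key just described. $\square$

### D.2 The Reduction

*Proof of Theorem 1.* Suppose such a learner exists. Given a scheme and a table $y$, set $n=\lceil N\log N\rceil$ and compute the subcubes of Proposition 1.

The gates in (1) commute. By (a), greedy scheduling arranges them in at most $w^r\log N\le\log^{r+1}n$ layers. Give this circuit to the learner, and use it to answer ordinary, inverse and controlled queries. Reject if the learner exceeds its time bound or fails to return a hypothesis $\Lambda$ of volume at most $S$.

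Let $V$ be $U_y\otimes U_y^\dagger$ or $U_y$, according to the learner's task. To estimate $\mathcal F(\Lambda,V)$, apply $\Lambda$ and then $V^\dagger$ to halves of EPR pairs, and test whether the pairs are restored. With $O(\gamma^{-2}\log n)$ repetitions, the estimate is within $\gamma/8$ with probability $1-o(1)$. Accept if it exceeds $\gamma/2$. The whole test takes quasi-polynomial time.

Suppose $y$ is sampled as in Proposition 3. With probability $1-o(1)$, Proposition 1(c) makes $U_y$ a valid target. When the learner succeeds, (2) gives $\mathcal F\ge\gamma-2^{-n}\ge3\gamma/4$. The test therefore accepts with probability at least $2/3-o(1)$.

If $y$ is uniform, Proposition 2 shows that the test accepts with probability $o(1)$. This contradicts item 2 of Proposition 3. $\square$

*Proof of Corollary 2.* Give the same explicit circuit for $U_y$ to the supposed algorithm. With probability $1-o(1)$, a pseudorandom table gives the first case. By Proposition 2 and (2), a uniform table gives the second case with probability $1-o(1)$. The resulting advantage is at least $1/3-o(1)$, contradicting Proposition 3. $\square$

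## Appendix E. Locally Shallow, Globally Deep Unitaries

**Lemma 4.** *There are maps $\pi_1,\dots,\pi_4:[N]\times[w]\to[N]$ such that every collection of at most $N/(250w)$ of the $wN$ linear forms*

$$G_j(s)_h=s_{\pi_1(h,j)}\oplus\cdots\oplus s_{\pi_4(h,j)}$$

*is linearly independent.*

*Proof.* Choose all indices independently and uniformly. If $t\ge1$ forms sum to zero, each of their indices occurs an even number of times. Their $4t$ indices then take at most $2t$ values. For $t\le N/(250w)$, the probability that this happens for some $t$ forms is at most

$$\binom{wN}{t}\binom N{2t}\Big(\frac{2t}N\Big)^{4t}\le\Big(\frac{4e^3wt}N\Big)^t\le3^{-t}.$$

These probabilities sum to at most $1/2$. $\square$

Use these maps in (4) with no noise, and let $y^s$ be the table obtained from $s^\varnothing=s$. All the tables $y^s$ come from one scheme. It has the $4^r$ seed lookups of Appendix D.1, and $Q$ is parity.

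**Lemma 5.** *Every assignment to at most $N/(250\cdot4^rw)$ table entries extends to a table $y^s$.*

*Proof.* Suppose $p\le N/(250w)$ bits have been prescribed among the strings $s^\nu$ with $|\nu|=\ell\ge1$. Group these bits by the parent of $\nu$. By Lemma 4, each group imposes independent linear equations on its parent string, so the equations have a solution.

Choose a solution for each parent, and prescribe only the variables that occur in the equations. This prescribes at most $4p$ bits at level $\ell-1$, and they force the required values at level $\ell$.

Starting at level $r$, the size bound allows us to repeat this step until level $0$. Any completion of the resulting partial seed works. $\square$

*Proof of Theorem 2.* Given a large $n$, take $N=\lceil n/\log n\rceil$. Apply Proposition 1 to the scheme above. Choose a table $y$ satisfying the conclusion of Proposition 2, and let $U=U_y$. Item 2 follows from (2).

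For item 1, fix $J$ with $|J|\le n/\log^{r+2}n$. Call an entry *relevant* if its subcube fixes a coordinate in $J$. By (a), the number of relevant entries is at most

$$2w^r|J|\le\frac{4N}{w}\Big(\frac w{\log N}\Big)^{r+1}=o(N/w).$$

By Lemma 5, some $y^s$ agrees with $y$ on all relevant entries. Let $C_J$ be the circuit for $U_{y^s}$ given by Proposition 1(c).

Let $O$ be supported on $J$. In (1), the gate of an irrelevant entry commutes with $O$ and with every other gate. It therefore cancels from both $U_y^\dagger OU_y$ and $U_{y^s}^\dagger OU_{y^s}$. The remaining gates are identical, so $U^\dagger OU=C_J^\dagger OC_J$. $\square$
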